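\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SH}{\mathcal{SH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the localization factor of shearlet frames:\\ bounded versus exponential growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The localization factor measures the cost of redundancy in compressed sensing with frames. For shearlets, the estimate recently obtained by Alberti, Felisi and G\"uleken involves lower frame bounds that may be exponentially small, whereas one would like a bound independent of the sparsity $s$. We show that both bounded and exponential growth occur.

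Take any cone-adapted shearlet frame whose generators have enough smoothness, decay and vanishing moments. Adding an arbitrarily small nonzero multiple of an explicit compactly supported function to the generators makes the localization factor bounded, with a bound that depends on the perturbation. The lower frame bounds of $s$-element subfamilies then decay at most polynomially. For compactly supported frames obtained in this way, $m\gtrsim s\,2^{j_0/2}j_0^3$ weighted random Fourier samples give, with high probability, a restricted isometry on the sums of $s$ shearlets of scale at most $j_0$ supported in the unit square.

In the opposite direction, we construct bandlimited shearlet frames, with any prescribed finite smoothness in frequency, whose localization factor grows at least exponentially in $s$.
\end{abstract}

\section{Introduction}

\subsection{Compressed sensing with redundant frames}

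Compressed sensing recovers a signal from few linear measurements by assuming that it is a combination of few elements of a dictionary \cite{CRT,Donoho}. Let the dictionary be a frame $\{\psi_\lambda\}$ with analysis operator $Dg=(\ip{g}{\psi_\lambda})_\lambda$, and let $\Sigma_s$ be the set of linear combinations of at most $s$ of its elements. A standard requirement on the measurements is that they nearly preserve the norm on $\Sigma_s$. This is the $D$-restricted isometry property of \cite{CENR}. Krahmer, Needell and Ward \cite{KNW} proved it for finite Parseval frames and $m$ random samples from an orthonormal basis, provided that
\begin{equation}\label{eq:KNW}
m\gtrsim \eta_{s,D}^2\,\|\omega\|_2^2\,s\cdot(\text{log factors}),
\qquad
\eta_{s,D}=\sup_{0\neq g\in\Sigma_s}\frac{\|Dg\|_1}{\sqrt s\,\|g\|_2}.
\end{equation}
Here $\omega$ bounds the local coherence of the two systems and $\eta_{s,D}$ is the \emph{localization factor}. Similar quantities enter the infinite-dimensional theory \cite{Poon,AS}. The factor equals one for orthonormal bases. In \cite{KNW} it is estimated for harmonic frames of small redundancy and for redundant Haar frames, and its estimation for dictionaries of practical interest is posed as a problem.

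\subsection{The localization factor of shearlets}

Alberti, Felisi and G\"uleken \cite{AFG} examined \eqref{eq:KNW} for shearlets and Fourier samples. They showed that the local coherence at the frequency $n$ has order $|n|^{-3/4}$, so that $\|\omega\|_2^2\asymp2^{j_0/2}$ when the finest scale is $j_0$. For suitable Parseval frames of parabolic molecules, the estimates of \cite[Section 3.3]{AFG} give
\begin{equation}\label{eq:AFG}
\eta_{s,D}\lesssim\sqrt s+s\sup_{|\Delta|=s}A_\Delta^{-1/2},
\end{equation}
where $A_\Delta$ is the lower frame bound of $\{\psi_\lambda\}_{\lambda\in\Delta}$ in its span. The available lower bounds for quantities of this kind are exponentially small. Their comparison of shearlets with wavelets therefore assumes $\eta_{s,D}\approx1$, and it also assumes that a bandwidth of order $2^{j_0}$ is sufficient. The bandwidth question was studied by Ma \cite{Ma}. The scheme of Kutyniok and Lim \cite{KL} avoids the localization factor by working with separate orthonormal bases, for a restricted class of cartoon-like images.

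A uniform bound on $\eta_{s,D}$ is a Bernstein inequality in the sense of nonlinear approximation \cite{DL}. For redundant systems, the closest results are due to Gribonval and Nielsen. They proved such inequalities for spline framelets \cite{GNspline} and for random dictionaries \cite{GNrip}. They also showed that localization of a frame is not sufficient \cite{GNloc}, and that an arbitrarily small perturbation can destroy the inequality for a dictionary with a one-dimensional kernel \cite{GNrip}. For shearlets, Ma and Petersen \cite{MP} proved the linear independence of certain compactly supported systems. We know of no earlier uniform bound on the localization factor of a redundant shearlet frame.

\subsection{Main contributions}

Our main result, Theorem~\ref{thm:main}, shows that \eqref{eq:AFG} can be improved to a constant after an arbitrarily small change of the generators. For each integer $r\geq1$ we give an explicit function $w\in C_c^{r-1}(\R^2)$ whose $r$-th derivative jumps across a short cubic arc. If a nonzero multiple of $w$ is added to sufficiently regular generators, then
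\[
\eta_{s,D}\leq C,\qquad A_\Delta\geq C^{-1}|\Delta|^{-4r-2}.
\]
The constant depends on $r$, the sampling vector, the generators and the multiple, but not on the scales, shears or positions involved. This produces compactly supported cone-adapted shearlet frames with bounded localization factor, on arbitrarily dense translation lattices. It also produces Parseval frames with this property, for which we claim neither compact support nor an exact shearlet structure.

The difficulty is that the terms of $g=\sum\alpha_\lambda\psi_\lambda$ may nearly cancel. The arcs of different shearlets, however, are almost nowhere tangent, so that most of their singularities survive in $g$. Each term thus leaves large coefficients along its own arc, and a count shows that the smooth parts of $s$ terms can hide only a fraction of them.

Theorem~\ref{thm:rip} applies this to sampling. For the compactly supported frames, it gives the restricted isometry property with $m\gtrsim s\,2^{j_0/2}j_0^3$ weighted random Fourier samples, for sums of $s$ shearlets of scale at most $j_0$ supported in $[0,1]^2$. This is the number of samples predicted in \cite[Section 3.4]{AFG}, obtained without either of the two assumptions above.

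Theorem~\ref{thm:exp} shows that regularity assumptions of finite order cannot, by themselves, improve \eqref{eq:AFG} to a subexponential bound. A different small perturbation of a bandlimited generator gives $\eta_{s,D}\geq e^{s/C}$ for all large $s$, and the same holds for the canonical Parseval frame.

\subsection{Structure of the paper}

Section~\ref{sec:setting} introduces shearlets and molecules. Section~\ref{sec:bounded} proves the uniform bound, Section~\ref{sec:rip} the sampling result, and Section~\ref{sec:exp} the exponential lower bound. The standard estimates on molecules are proved in Appendix~\ref{app}.

\section{Shearlets and molecules}\label{sec:setting}

We fix an integer $r\geq1$ and set
\[
\frac1p=2r+\frac32,\qquad N=\frac{48}{p}=96r+72.
\]
The value of $N$ has not been optimized. We write $\jb{\xi}=1+|\xi|$ and $\hat f(\xi)=\int f(x)e^{-2\pi\mathrm{i}x\cdot\xi}\,dx$. Implicit constants may depend on $r$ and on the systems under consideration, but never on $s$, $j_0$ or the indices of their elements.

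\subsection{Cone-adapted shearlets}

A \emph{tile} $P=(\iota,j,\sigma,z)$ consists of a type $\iota\in\{1,2\}$, an integer scale $j\geq-1$, a slope $\sigma\in[-2,2]$ and a center $z\in\R^2$. For type 1, its direction is $e_P=(\sigma,1)$ and we define the unitary operator
\begin{equation}\label{eq:U}
U_Pf(x)=2^{3j/4}f\bigl(2^j(y_1-\sigma y_2),\,2^{j/2}y_2\bigr),\qquad y=x-z.
\end{equation}
Here and below, the definitions for type 2 are obtained by exchanging the two coordinates of the $x$-plane.

Fix a sampling vector $c=(c_1,c_2)\in(0,\infty)^2$. The index set $\Lambda$ contains all $\lambda=(\iota,j,\ell,k)$ with $j\geq0$, $\ell\in\Z$, $|\ell|\leq\lceil2^{j/2}\rceil$ and $k\in\Z^2$. For type 1, the tile $P_\lambda$ has scale $j_\lambda=j$ and
\[
\sigma=\ell2^{-j/2},\qquad z_2=c_2k_22^{-j/2},\qquad z_1=\sigma z_2+c_1k_12^{-j}.
\]
Note that $|\sigma|\leq\sqrt2$. The set $\Lambda$ also contains the coarse indices $(1,-1,0,k)$, with tiles $(1,-1,0,c_1k)$.

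\begin{definition}
The \emph{cone-adapted shearlet system} $\SH(c;\Phi,\psi)$ consists of the functions $\Phi(\cdot-c_1k)$ for the coarse indices and $U_{P_\lambda}\psi$ for all other $\lambda\in\Lambda$.
\end{definition}

This is the system of \cite{KKL} and \cite[Definition 5]{AFG}, with the vertical generator equal to the mirror image of the horizontal one.

\subsection{Molecules}

We use a variant of the parabolic molecules of Grohs and Kutyniok \cite{GK}. Given a tile $P$, let
\begin{align*}
\pi_P(x)&=1+2^j|e_P^\perp\cdot(x-z)|+2^{j/2}|x-z|,\\
\rho_P(\xi)&=2^{-j}\jb\xi+2^j\jb\xi^{-1}+2^{-j/2}|e_P\cdot\xi|,
\end{align*}
where $\perp$ denotes rotation by a right angle, and set $\|f\|_P=\|\pi_P^Nf\|_2+\|\rho_P^N\hat f\|_2$.

\begin{definition}
The functions $f_\nu$ form a \emph{family of molecules} at the tiles $P_\nu$ if $\sup_\nu\|f_\nu\|_{P_\nu}<\infty$. The \emph{cell} of a tile of type 1 is the list
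\[
\bigl(\iota,\ j,\ \ell,\ \lfloor2^jz_1-\ell2^{j/2}z_2\rfloor,\ \lfloor2^{j/2}z_2\rfloor\bigr),\qquad\ell=\lfloor2^{j/2}\sigma\rfloor.
\]
The \emph{density} of a family is the largest number of its members whose tiles share a cell.
\end{definition}

The tiles $P_\lambda$, $\lambda\in\Lambda$, have finite density. For two tiles, with $J=\max\{j,j'\}$, we put
\begin{align*}
d(P,P')={}&2^{|j-j'|}+2^{J/2}\bigl(|e_P^\perp\cdot e_{P'}|+|z-z'|\bigr)\\
&+2^J\bigl(|e_P^\perp\cdot(z-z')|+|e_{P'}^\perp\cdot(z-z')|\bigr).
\end{align*}
The next lemma is a version of the almost orthogonality estimates of \cite{GK}.

\begin{lemma}\label{lem:mol}
\begin{enumerate}
\item[(i)] The norm $\|U_P\partial_1^NF\|_P$ is bounded, uniformly in $P$, by a Schwartz seminorm of $F$. Also $\|U_Pf\|_P\lesssim\|\hat f\|_{C^N}$ if $\hat f$ is supported in a fixed compact set disjoint from $\{\xi_1=0\}$. At scale $-1$, neither $\partial_1^N$ nor the disjointness is needed.
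\item[(ii)] Tiles in the same cell satisfy $d\lesssim1$. Tiles of the same scale satisfy $d(P,R)\lesssim d(P,Q)\,d(Q,R)$.
\item[(iii)] Let $\{f_\nu\}$ be a family of molecules of finite density, and let $B=\sup\|f_\nu\|_{P_\nu}$. Then
\begin{equation}\label{eq:mol}
\sum_\nu\bigl(d(P,P_\nu)^{2/p}\,|\ip{f}{f_\nu}|\bigr)^q\lesssim B^q\|f\|_P^q,\qquad p/2\leq q\leq1,
\end{equation}
and the family has Bessel bound $\lesssim B^2$. These constants depend only on $r$ and the density.
\end{enumerate}
\end{lemma}

\subsection{Bandlimited frames}

Let $c^0=(1/100,1/100)$, and let $I_0\subset\Lambda$ consist of the indices of scale $-1,0,2,4,\dots$. The following is a painless construction in the sense of \cite{DGM}; see also \cite{GL13}. Recall that the canonical Parseval frame of a frame $\{\psi_\lambda\}$ with frame operator $S$ is $\{S^{-1/2}\psi_\lambda\}$.

\begin{lemma}\label{lem:bl}
Let $\hat\Phi,\hat\psi\in C^N$ be supported in $[-4,80]^2$. Assume that $\hat\Phi=1$ on $[-1,1]^2$, that $\hat\psi=1$ on $\{1/4\leq|\xi_1|\leq1,\ |\xi_2|\leq1\}$, and that $\hat\psi=0$ for $|\xi_1|\leq1/8$. Then $\SH(c^0;\Phi,\psi)$ and its subfamily indexed by $I_0$ are frames for $L^2(\R^2)$. In both cases the frame operator is a Fourier multiplier, and the canonical Parseval frame is a family of molecules at the tiles $P_\lambda$.
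\end{lemma}

We fix such a pair $\Phi^{\rm bl},\psi^{\rm bl}$, with Fourier transforms in $C^\infty$ and supported in $[-4,4]^2$. The canonical Parseval frame of the subfamily indexed by $I_0$ is denoted by $\{\phi_\mu\}_{\mu\in I_0}$. It satisfies
\begin{equation}\label{eq:ref}
|\hat\phi_\mu(\xi)|\lesssim\jb\xi^{-3/4},\qquad\hat\phi_\mu(\xi)=0\ \text{ unless }\jb\xi\asymp2^{j_\mu}.
\end{equation}

\section{Shearlet frames with bounded localization factor}\label{sec:bounded}

\subsection{The perturbation}

Let $\beta=10^{-3}$, and let $b\in C_c^\infty(-\beta,\beta)$ take values in $[0,1]$ and equal $1$ on $[-\beta/2,\beta/2]$. Define
\[
w(u,v)=\partial_u^N\Bigl[(u-v^3)_+^{N+r}\,b(u-v^3)\,b(v)\Bigr],\qquad w_\lambda=U_{P_\lambda}w.
\]
Near the origin, $w$ is a multiple of $(u-v^3)_+^r$. We use a cubic because its third derivative distinguishes the scales, while a parabola is invariant under parabolic scaling.

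\begin{theorem}\label{thm:main}
Let $c$ be any sampling vector, let $I\subseteq\Lambda$, and let $\{\psi^0_\lambda\}_{\lambda\in I}$ be a family of molecules at the tiles $P_\lambda$. Let $\varepsilon\neq0$ and
\[
\psi_\lambda=\psi_\lambda^0+\varepsilon w_\lambda,\qquad\lambda\in I.
\]
Then $\{\psi_\lambda\}$ is a Bessel sequence. It is a frame if $\{\psi^0_\lambda\}$ is a frame and $|\varepsilon|$ is small enough. Every $g=\sum\alpha_\lambda\psi_\lambda$ with at most $s$ nonzero coefficients satisfies
\begin{align}
\|\alpha\|_p&\leq C\,s^{1/p-1/2}\|g\|_2,\label{eq:syn}\\
\|Dg\|_q&\leq C_q\,s^{1/q-1/2}\|g\|_2,\qquad p<q\leq2.\label{eq:ana}
\end{align}
In particular, $\sup_s\eta_{s,D}<\infty$ and $A_\Delta\gtrsim|\Delta|^{-4r-2}$. The constants depend only on $r$, $q$, $c$, $\varepsilon$ and $\sup\|\psi^0_\lambda\|_{P_\lambda}$.
\end{theorem}

The proof occupies the next three subsections. Dividing by $\varepsilon$, we take $\varepsilon=1$ there.

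\subsection{Atoms along the singular arcs}

Choose a real $\zeta\in C_c^\infty(-2/3,2/3)$ with $\sum_{i\in\Z}\zeta(\cdot-i)=1$. Let $H(u)=u_+^{N+r}(b(u)-b(4u))$, which belongs to $C_c^\infty$. For integers $t\geq0$ and $i$, set
\[
a_{t,i}(u,v)=2^{3t/2}H^{(N)}\bigl(4^t(u-v^3)\bigr)\,b(v)\,\zeta(2^tv-i).
\]
This function vanishes unless $|i|\leq3\beta2^t$, and we only consider these $i$. The identity $b(u)=\sum_{t\geq0}(b(4^tu)-b(4^{t+1}u))$, valid for $u\neq0$, gives $w=\sum_t2^{-t/p}\sum_ia_{t,i}$ in $L^2$.

For $\nu=(\lambda,t,i)$ we call $\lambda$ the \emph{parent} and $t$ the \emph{level} of $\nu$. We put $a_\nu=U_{P_\lambda}a_{t,i}$, except that $\psi_\lambda^0$ is added to the single atom of level $0$. Thus
\begin{equation}\label{eq:dec}
\psi_\lambda=\sum_{t\geq0}2^{-t/p}\psi_{\lambda,t},\qquad\psi_{\lambda,t}=\sum_ia_{(\lambda,t,i)},
\end{equation}
and $\psi_{\lambda,t}$ has at most $2^{t+1}$ terms.

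If $P_\lambda=(1,j,\sigma,z)$, the singularities of $w_\lambda$ lie on the arc
\[
\Gamma_\lambda=\bigl\{(\gamma_\lambda(y),y):|y-z_2|\leq3\beta2^{-j/2}\bigr\},\qquad
\gamma_\lambda(y)=z_1+\sigma(y-z_2)+2^{j/2}(y-z_2)^3.
\]
On this arc $|\gamma_\lambda'|\leq2$ and $|\gamma_\lambda''|\leq18\beta$. A tile of type 1 is \emph{tangent to $\Gamma_\lambda$ at $y$} if its center is the point $(\gamma_\lambda(y),y)$ of the arc and its slope is $\gamma_\lambda'(y)$. In particular, $P_\lambda$ is tangent at $z_2$. We let $P_\nu$ be the tile of scale $j_\nu=j+2t$ tangent at $y_\nu=z_2+i2^{-j_\nu/2}$.

\begin{lemma}\label{lem:atoms}
\begin{enumerate}
\item[(i)] The $a_\nu$ form a family of molecules at the tiles $P_\nu$.
\item[(ii)] Let $\nu,\tilde\nu$ have parents $\lambda,\tilde\lambda$, and let $\tilde j=j_{\tilde\lambda}$. If $Q$ has scale $\tilde j$ and is tangent to $\Gamma_\lambda$ at a point within $2^{-\tilde j/2}$ of $y_\nu$, then $d(Q,P_{\tilde\lambda})\lesssim d(P_\nu,P_{\tilde\nu})$.
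\item[(iii)] The family $\{\psi_\mu\}$ is a Bessel sequence, and for all $f$ and $P$,
\begin{equation}\label{eq:adm}
\sum_\mu|\ip f{\psi_\mu}|^{p/2}\lesssim\|f\|_P^{p/2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expanding $v^3$ at $v_i=i2^{-t}$, we find $U_{P_\lambda}a_{t,i}=U_{P_\nu}\partial_1^NF$, where
\[
F(x)=H\bigl(x_1-3v_ix_2^2-2^{-t}x_2^3\bigr)\,b(v_i+2^{-t}x_2)\,\zeta(x_2).
\]
These functions form a bounded subset of $C_c^\infty$, so Lemma~\ref{lem:mol}(i) applies.

(ii) Replace the scales of $P_\nu$ and $P_{\tilde\nu}$ by $\tilde j$, and call the new tiles $R$ and $\tilde R$. Since $\tilde j\leq j_{\tilde\nu}$, we have $d(R,\tilde R)\leq d(P_\nu,P_{\tilde\nu})$. Taylor's formula on the two arcs gives $d(Q,R)\lesssim1$ and $d(\tilde R,P_{\tilde\lambda})\lesssim1$. Now use Lemma~\ref{lem:mol}(ii).

(iii) Consider the tiles $P_\nu$ of a fixed level that lie in one cell. Their parents have the same scale, and by (ii) with $Q=P_\lambda$ they are at distance $O(1)$ from each other. By the count of cells in Appendix~\ref{app} there are $O(1)$ such parents, and each has at most one tile in the cell. Hence every level has finite density, uniformly in $t$. By \eqref{eq:dec} and \eqref{eq:mol},
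\[
\sum_\mu|\ip f{\psi_\mu}|^{p/2}\leq\sum_t2^{-t/2}\sum_{\mu,i}|\ip f{a_{(\mu,t,i)}}|^{p/2}\lesssim\|f\|_P^{p/2}.
\]
Applying this to the atoms of $\psi_\lambda$ gives $\|D\psi_\lambda\|_1\lesssim\sum_t2^{t(1-1/p)}\lesssim1$. Schur's test yields the Bessel property.
\end{proof}

\subsection{Contacts between different arcs}

Let $T\geq1$ and let $t_0$ be a positive integer. An index $\nu$ of level greater than $t_0$, with parent $\lambda$, is \emph{blocked} if there is an index $\tilde\nu$ of level greater than $t_0$, with parent $\tilde\lambda\neq\lambda$, such that
\[
j_{\tilde\lambda}\geq j_\lambda\quad\text{and}\quad d(P_\nu,P_{\tilde\nu})\leq T.
\]
Otherwise it is \emph{free}. Two free indices with different parents are therefore at distance greater than $T$.

\begin{lemma}\label{lem:contact}
For every $T$ there is a constant $C_T$ with the following property. If $t_0$ is large enough, then for all $\lambda$ and all $t>t_0$, at most $C_T2^{t-t_0/2}$ of the indices $(\lambda,t,i)$ are blocked.
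\end{lemma}

\begin{proof}
In this proof the constants may depend on $T$. We assume that $T2^{-t_0}\leq\beta$. We treat a parent $\lambda$ of type 1, the other case being symmetric, and write $j=j_\lambda$ and $\gamma=\gamma_\lambda$.

Fix the level $\tilde t>t_0$ of the blocking index and the scale $\tilde j\geq j$ of its parent. Since $|\tilde j+2\tilde t-j-2t|\leq\log_2T$, there are $O(1)$ values of $\tilde j$ for each $\tilde t$. Put $h=2^{-\tilde j/2-\tilde t}$. The points $y_{(\lambda,t,i)}$ are equally spaced, with step comparable to $h$.

Cut the parameter interval of $\Gamma_\lambda$ into $O(2^{(\tilde j-j)/2})=O(2^{t-\tilde t})$ pieces of length at most $2^{-\tilde j/2}$. By Lemma~\ref{lem:atoms}(ii), the parents $\tilde\lambda$ that block some point of a given piece are at distance $O(1)$ from one fixed tile, so there are $O(1)$ of them. We claim that each $\tilde\lambda$ blocks $O(2^{\tilde t/2})$ points through its indices of level $\tilde t$. The lemma follows from the claim, because
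\[
\sum_{\tilde t>t_0}2^{t-\tilde t}\,2^{\tilde t/2}\lesssim2^{t-t_0/2}.
\]
It suffices to cover the points blocked by $\tilde\lambda$ with $O(1)$ intervals of length
\begin{equation}\label{eq:length}
O\bigl((h2^{-\tilde j/2})^{1/2}\bigr)=O(h2^{\tilde t/2}).
\end{equation}
Write $\tilde\gamma=\gamma_{\tilde\lambda}$, and let $\tilde\sigma,\tilde z$ be the slope and the center of $P_{\tilde\lambda}$. Let $y=y_\nu$ be blocked by $\tilde\nu$, and put $\tilde y=y_{\tilde\nu}$.

Suppose first that $\tilde\lambda$ has type 1. The definition of $d$ gives
\[
|y-\tilde y|\leq Th,\qquad|\gamma'(y)-\tilde\gamma'(\tilde y)|\leq Th,\qquad
|\gamma(y)-\tilde\gamma(\tilde y)-\tilde\gamma'(\tilde y)(y-\tilde y)|\leq Th^2.
\]
Since $Th\leq\beta2^{-\tilde j/2}$, we have $|\tilde\gamma''|\leq24\beta$ within distance $Th$ of $\tilde y$. Hence the polynomial $F=\gamma-\tilde\gamma$ satisfies
\begin{equation}\label{eq:F}
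|F(y)|\lesssim h^2,\qquad|F'(y)|\lesssim h.
\end{equation}
There are four cases.
\begin{itemize}
\item If $\tilde j>j$, then $|F'''|=6(2^{\tilde j/2}-2^{j/2})\geq2^{\tilde j/2}$. So \eqref{eq:F} confines $y$ to two intervals of length \eqref{eq:length}.
\item If $\tilde j=j$ and $\tilde z_2\neq z_2$, then $F''$ is a constant of modulus $6\cdot2^{j/2}|z_2-\tilde z_2|\gtrsim1$. So $y$ lies in one interval of length $O(h)$.
\item If $\tilde j=j$, $\tilde z_2=z_2$ and $\tilde\sigma\neq\sigma$, then $|F'|=|\sigma-\tilde\sigma|\geq2^{\tilde t}h$.
\item In the remaining case, $|F|=|z_1-\tilde z_1|\gtrsim2^{-j}=4^{\tilde t}h^2$.
\end{itemize}
The last two cases contradict \eqref{eq:F} when $t_0$ is large.

Suppose now that $\tilde\lambda$ has type 2, so that its arc is the graph $x_2=\tilde\gamma(x_1)$. This time $|\gamma(y)-\tilde y|\leq Th$ and $|\gamma'(y)\tilde\gamma'(\tilde y)-1|\leq Th$. With $G=\tilde\gamma\circ\gamma$, it follows that $y$ belongs to
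\[
E=\bigl\{y:\ |G'(y)-1|\leq2Th,\ \ |\gamma''(y)|\leq24\beta,\ \ |\tilde\gamma''(\gamma(y))|\leq24\beta\bigr\}.
\]
This set is defined by polynomials of bounded degree, so it is a union of $O(1)$ intervals. On $E$, the numbers $\gamma'$ and $\tilde\gamma'\circ\gamma$ have modulus at most $2$ and product at least $1/2$. They therefore have the same sign, and $|\gamma'|\geq1/4$. Both $\gamma'''$ and $\tilde\gamma'''$ are positive, so the first and third terms of
\[
G'''=\tilde\gamma'''\,(\gamma')^3+3(\tilde\gamma''\circ\gamma)\,\gamma'\gamma''+(\tilde\gamma'\circ\gamma)\,\gamma'''
\]
have the same sign. Thus $|G'''|\geq\frac6{64}2^{\tilde j/2}-6(24\beta)^2\geq2^{\tilde j/2}/20$ on $E$. Since $G'$ varies by at most $4Th$ there, each interval of $E$ has length \eqref{eq:length}. This proves the claim.
\end{proof}

\subsection{Test functions and proof of Theorem~\ref{thm:main}}

Shearlet coefficients detect a singularity along an aligned curve \cite{KuLa}. We use test functions of this kind, bent to follow the arcs. Choose a real $\Theta\in C_c^\infty(-\beta/2,\beta/2)$ with
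\[
\frac{(N+r)!}{r!}\int_0^\infty u^r\Theta^{(N)}(u)\,du=1.
\]
This is possible because the integral equals $(-1)^{r+1}r!\,\Theta^{(N-r-1)}(0)$. Let $\cT$ be the set of free indices $\nu=(\lambda,t,i)$ with $|i|\leq\beta2^t/4$, and put
\[
\theta_\nu=U_{P_\lambda}\theta_{t,i},\qquad\theta_{t,i}(u,v)=2^{3t/2}\,\Theta^{(N)}\bigl(4^t(u-v^3)\bigr)\,\zeta(2^tv-i).
\]

\begin{lemma}\label{lem:test}
For every $\delta>0$, the parameters $T$ and $t_0$ can be chosen so that the following holds.
\begin{enumerate}
\item[(i)] The $\theta_\nu$, $\nu\in\cT$, form a family of molecules of density one.
\item[(ii)] For all $\lambda$ and $t>t_0$, the set $\cT$ contains at least $\beta2^t/8$ indices $(\lambda,t,i)$.
\item[(iii)] There are sequences $y_\mu$ and $y_{\mu,t'}$ on $\cT$ such that, for every finite sum $g=\sum\alpha_\mu\psi_\mu$ and every $\nu=(\lambda,t,i)\in\cT$,
\begin{equation}\label{eq:test}
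\ip g{\theta_\nu}=\alpha_\lambda2^{-t/p}+\sum_\mu\alpha_\mu y_\mu(\nu)+\sum_\mu\sum_{t'>t_0}\alpha_\mu2^{-t'/p}y_{\mu,t'}(\nu).
\end{equation}
For $q\in\{p/2,1\}$, they satisfy
\begin{equation}\label{eq:err}
\sum_\nu\bigl(2^{|j_\nu-j_\mu|/p}|y_\mu(\nu)|\bigr)^q\leq C(t_0),\qquad
\sum_\nu\bigl(2^{|j_\nu-j_\mu-2t'|/p}|y_{\mu,t'}(\nu)|\bigr)^q\leq\delta2^{t'}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The computation in Lemma~\ref{lem:atoms}(i) shows that the $\theta_\nu$ are molecules at the tiles $P_\nu$, with a bound independent of $T$ and $t_0$. If $T$ exceeds the diameter of the cells, two free indices in one cell have the same parent and hence coincide. This proves (i). There are at least $\beta2^t/4$ integers with $|i|\leq\beta2^t/4$, so (ii) follows from Lemma~\ref{lem:contact} for large $t_0$.

If $2^{-t_0}\leq\beta/4$, then $w=\frac{(N+r)!}{r!}(u-v^3)_+^r$ on the support of $\theta_{t,i}$. Since $\int\zeta=1$, we get
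\[
\ip{w_\lambda}{\theta_{(\lambda,t,i)}}=2^{3t/2}\,4^{-t(r+1)}\,2^{-t}=2^{-t/p}.
\]
If $\mu$ is the parent of $\nu$, set $y_\mu(\nu)=\ip{\psi_\mu^0}{\theta_\nu}$ and $y_{\mu,t'}(\nu)=0$. Otherwise set
\[
y_\mu(\nu)=\sum_{t'\leq t_0}2^{-t'/p}\ip{\psi_{\mu,t'}}{\theta_\nu},\qquad y_{\mu,t'}(\nu)=\ip{\psi_{\mu,t'}}{\theta_\nu}.
\]
Then \eqref{eq:test} holds. The sequence $y_\mu$ involves $O(2^{t_0})$ molecules with scales between $j_\mu$ and $j_\mu+2t_0$, so \eqref{eq:mol} gives the first bound in \eqref{eq:err}.

For the second bound, apply \eqref{eq:mol} to each atom of $\psi_{\mu,t'}$, noting that the weight is at most $d^{1/p}$. A blocked atom contributes $O(1)$. A free atom is at distance greater than $T$ from every $\nu\in\cT$ with another parent, so it contributes $O(T^{-q/p})=O(T^{-1/2})$. By (i), these constants do not depend on $T$ or $t_0$. The sum is thus $O\bigl((T^{-1/2}+C_T2^{-t_0/2})2^{t'}\bigr)$. We choose first $T$ and then $t_0$ large.
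\end{proof}

We also need a splitting argument of Marcinkiewicz type.

\begin{lemma}\label{lem:split}
Let $y_{\mu,t}$, $t\geq0$, be sequences with $\|y_{\mu,t}\|_q^q\leq B2^t$ for $q\in\{p/2,1\}$. Then at most $C_pB\tau^{-p}\|\alpha\|_p^p$ entries of $\sum_{\mu,t}\alpha_\mu2^{-t/p}y_{\mu,t}$ have modulus greater than $\tau$.
\end{lemma}

\begin{proof}
By homogeneity we may take $\tau=1$. Let $y'$ be the sum of the terms with $2^t\leq|\alpha_\mu|^p$, and let $y''$ be the sum of the others. Summing geometric series,
\begin{align*}
\|y'\|_{p/2}^{p/2}&\leq B\sum_\mu|\alpha_\mu|^{p/2}\sum_{2^t\leq|\alpha_\mu|^p}2^{t/2}\lesssim B\|\alpha\|_p^p,\\
\|y''\|_1&\leq B\sum_\mu|\alpha_\mu|\sum_{2^t>|\alpha_\mu|^p}2^{t(1-1/p)}\lesssim B\|\alpha\|_p^p.
\end{align*}
Chebyshev's inequality at height $1/2$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:atoms}(iii), both $\{\psi_\lambda\}$ and $\{w_\lambda\}$ are Bessel sequences, the latter being the case $\psi^0_\lambda=0$. Adding a small multiple of a Bessel sequence preserves the frame property.

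To prove \eqref{eq:syn}, apply Lemma~\ref{lem:test} with $\delta$ so small that $C_p4^p\delta\leq\beta/32$. Normalize $\alpha\neq0$ so that $\|\alpha\|_p^p=Ls$, where the constant $L$ will be chosen below.

If $|\alpha_\lambda|^p\geq2^{t_0+1}$, there is $t>t_0$ with $2^t\leq|\alpha_\lambda|^p<2^{t+1}$. Then $\cT$ contains at least $\beta|\alpha_\lambda|^p/16$ indices $(\lambda,t,i)$, and at each of them the first term of \eqref{eq:test} has modulus at least $1$. Summing over $\lambda$, we obtain at least $\frac\beta{16}(L-2^{t_0+1})s$ such indices.

By \eqref{eq:err} and the Cauchy--Schwarz inequality, the number of indices at which the second term of \eqref{eq:test} exceeds $1/4$ in modulus is at most
\[
2C(t_0)\sum_\mu|\alpha_\mu|^{p/2}\leq2C(t_0)\sqrt L\,s.
\]
By Lemma~\ref{lem:split}, the corresponding number for the third term is at most $\beta Ls/32$. Therefore $|\ip g{\theta_\nu}|\geq1/2$ for at least
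\[
\Bigl(\frac{\beta L}{32}-\beta2^{t_0-3}-2C(t_0)\sqrt L\Bigr)s\geq s
\]
indices, once $L$ is large enough. As $\{\theta_\nu\}$ is a Bessel sequence, $\|g\|_2^2\gtrsim s$. Together with $\|\alpha\|_p=(Ls)^{1/p}$, this is \eqref{eq:syn}. Since $\|\alpha\|_2\leq\|\alpha\|_p$ and $1/p-1/2=2r+1$, the smallest eigenvalue of the Gram matrix of $\{\psi_\lambda\}_{\lambda\in\Delta}$, which is $A_\Delta$, is $\gtrsim|\Delta|^{-4r-2}$.

We turn to \eqref{eq:ana}. By \eqref{eq:adm}, the sequences $D\psi_{\lambda,t}$ satisfy the hypothesis of Lemma~\ref{lem:split} with $B\lesssim1$. Hence the $k$-th largest entry of $Dg$ has modulus
\[
\lesssim k^{-1/p}\|\alpha\|_p\lesssim(s/k)^{1/p}s^{-1/2}\|g\|_2.
\]
As $q>p$, the entries with $k>s$ have $\ell^q$ norm $\lesssim s^{1/q-1/2}\|g\|_2$. The first $s$ entries obey the same bound, by H\"older's inequality and the Bessel property. The case $q=1$ bounds $\eta_{s,D}$.
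\end{proof}

The last paragraph applies equally to any family of molecules of finite density in place of $\{\psi_\mu\}$. In particular,
\begin{equation}\label{eq:other}
\sum_{\nu\in\cT}|\ip g{\theta_\nu}|+\sum_{\mu\in I_0}|\ip g{\phi_\mu}|\lesssim\sqrt s\,\|g\|_2,\qquad g\in\Sigma_s.
\end{equation}

\begin{remark}
The order of the bound on $\eta_{s,D}$ is exact. Given $s$ elements, signs $\alpha_\lambda=\pm1$ can be chosen with $\|g\|_2^2\geq\sum\|\psi_\lambda\|_2^2\gtrsim s$, and then $\|Dg\|_1\geq\|g\|_2^2\gtrsim\sqrt s\|g\|_2$.
\end{remark}

\subsection{Compactly supported frames and Parseval frames}

\begin{corollary}\label{cor:compact}
For every $r\geq1$ there are $\Phi,\psi\in C_c^{r-1}(\R^2)$ such that, for every integer $M\geq1$, the system $\SH(c^0/M;\Phi,\psi)$ is a frame for $L^2(\R^2)$ of the form considered in Theorem~\ref{thm:main}. In particular, its localization factor is bounded by a constant independent of $s$.
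\end{corollary}

\begin{proof}
We have $\psi^{\rm bl}=\partial_1^NF$ for a Schwartz function $F$. Approximate $F$ and $\Phi^{\rm bl}$ in the Schwartz topology by $F^0,\Phi^0\in C_c^\infty$. By Lemma~\ref{lem:mol}, the difference of the corresponding shearlet systems has an arbitrarily small Bessel bound. So $\SH(c^0;\Phi^0,\partial_1^NF^0)$ is a frame of molecules. Take
\[
\psi=\partial_1^NF^0+\varepsilon w,\qquad\Phi=\Phi^0+\varepsilon U_{(1,-1,0,0)}w,
\]
with $\varepsilon>0$ small. Theorem~\ref{thm:main} gives the result for $M=1$. It also applies with the sampling vector $c^0/M$, and that system is a Bessel sequence containing a frame.
\end{proof}

Let $X\subset L^2(\R^2)$ be the Banach space with norm $\|f\|_X=\sum_{\mu\in I_0}|\ip f{\phi_\mu}|$. By \eqref{eq:ref},
\begin{equation}\label{eq:coh}
|\hat f(\xi)|\lesssim\|f\|_X\jb\xi^{-3/4}.
\end{equation}

\begin{remark}
The perturbation preserves the coherence and the sparsity of shearlets. By \eqref{eq:dec} and \eqref{eq:mol} we have $\|\psi_\lambda\|_X\lesssim1$, so \eqref{eq:coh} gives the coherence bound of \cite{AFG}. Expanding $f$ in $\{\phi_\mu\}$ and using \eqref{eq:adm} gives $\|Df\|_q\lesssim\|(\ip f{\phi_\mu})_\mu\|_q$ for $p/2\leq q\leq1$. For cartoon-like images, the right-hand side is finite for every $q>2/3$ \cite{GL07,GK}.
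\end{remark}

\begin{corollary}\label{cor:parseval}
For every small $\varepsilon>0$ there is a Parseval frame $\{\psi_\mu^\sharp\}_{\mu\in I_0}$ for $L^2(\R^2)$ with bounded localization factor, such that $\|\psi^\sharp_\mu-\phi_\mu\|_X\leq C\varepsilon$ and $|\hat\psi_\mu^\sharp(\xi)|\leq C\jb\xi^{-3/4}$, with $C$ independent of $\varepsilon$.
\end{corollary}

\begin{proof}
Let $\psi_\mu=\phi_\mu+\varepsilon w_\mu$ for $\mu\in I_0$, with frame operator $S$. As in the previous remark, $\|\phi_\mu\|_X+\|w_\mu\|_X\lesssim1$ and $\sum_\mu|\ip f{w_\mu}|\lesssim\|f\|_X$. Hence $S-\mathrm{Id}$ has norm $O(\varepsilon)$ on both $X$ and $L^2$. By power series, the same is true of $S^{-1/2}-\mathrm{Id}$ and $S^{-1}-\mathrm{Id}$. The Parseval frame $\psi_\mu^\sharp=S^{-1/2}\psi_\mu$ therefore satisfies the two stated bounds. Its $s$-term sums are the functions $S^{-1/2}g$ with $g\in\Sigma_s$, and by \eqref{eq:other},
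\[
\sum_\mu|\ip{S^{-1/2}g}{\psi^\sharp_\mu}|=\sum_\mu|\ip{S^{-1}g}{\psi_\mu}|\lesssim\|g\|_X\lesssim\sqrt s\,\|S^{-1/2}g\|_2.\qedhere
\]
\end{proof}

As usual \cite[Chapter 7]{DL}, the inequality \eqref{eq:ana} also yields an inverse theorem for best $s$-term approximation.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $0<a<2r+1$. If $\inf_{g\in\Sigma_s}\|f-g\|_2=O(s^{-a})$, then the $k$-th largest entry of $Df$ is $O(k^{-a-1/2})$.
\end{corollary}

\begin{proof}
Pick $q\in(p,1]$ with $1/q-1/2>a$, and $g_l\in\Sigma_{2^l}$ with $\|f-g_l\|_2\lesssim2^{-la}$. Applying \eqref{eq:ana} to the differences $g_l-g_{l-1}$ and summing gives $\|Dg_l\|_q\lesssim2^{l(1/q-1/2-a)}$. The entry of $Df$ of rank $2^{l+1}$ is then at most $2^{-l/q}\|Dg_l\|_q+2^{-l/2}\|D(f-g_l)\|_2\lesssim2^{-l(a+1/2)}$.
\end{proof}

\section{Sample complexity with Fourier measurements}\label{sec:rip}

Let $\{\psi_\lambda\}$ be a shearlet system with compactly supported generators, of the form considered in Theorem~\ref{thm:main}. For $j_0\geq1$, let $\Sigma_{s,j_0}$ be the set of combinations of at most $s$ elements that have scale at most $j_0$ and are supported in $[0,1]^2$. We define
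\[
\omega_n=\jb n^{-3/4}\min\{1,2^{j_0}/\jb n\},\qquad n\in\Z^2,
\]
so that $\|\omega\|_2^2\asymp2^{j_0/2}$.

\subsection{The finest scales}

The following bound controls the frequencies beyond $2^{j_0}$. It takes the place of the balancing property discussed in \cite{AFG}.

\begin{lemma}\label{lem:weighted}
Let $\kappa=r+1/4$. If $g=\sum\alpha_\lambda\psi_\lambda$ has at most $s$ nonzero terms, all of scale at most $j_0$, then
\[
\sum_\lambda2^{-\kappa(j_0-j_\lambda)}|\alpha_\lambda|\lesssim\sqrt s\,\|g\|_2.
\]
\end{lemma}

\begin{proof}
We again take $\varepsilon=1$ and use Lemma~\ref{lem:test}. Let $t_1>t_0$ and $J=j_0+2t_1$. For $j_\lambda\leq j_0$, define $t_\lambda\geq t_1$ by $j_\lambda+2t_\lambda\in\{J,J+1\}$, and put $Y=\sum_\lambda|\alpha_\lambda|2^{t_\lambda(1-1/p)}$.

We estimate the $\ell^1$ norms of the three terms of \eqref{eq:test} over the indices $\nu\in\cT$ with $j_\nu\in\{J,J+1\}$. The first is at least $\beta Y/8$. For these indices $|j_\nu-j_\mu|\geq t_\mu$ and $|j_\nu-j_\mu-2t'|\geq|t'-t_\mu|$. By \eqref{eq:err}, the second norm is therefore at most $C(t_0)2^{-t_1}Y$, and the third is at most
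\[
\delta\sum_\mu|\alpha_\mu|\sum_{t'}2^{t'(1-1/p)}2^{-|t'-t_\mu|/p}\leq3\delta Y.
\]
Choosing $\delta$ small and then $t_1$ large, we obtain $\beta Y/16\leq\sum_\nu|\ip g{\theta_\nu}|$. We conclude by \eqref{eq:other} and the identity $1/p-1=2\kappa$.
\end{proof}

\subsection{The restricted isometry property}

We use the following result of Brugiapaglia, Dirksen, Jung and Rauhut.

\begin{theorem}[{\cite[Theorem 1.1]{BDJR}}]\label{thm:BDJR}
There are absolute constants $\delta_0,C_1,C_2>0$ such that the following holds. Let $Z_1,\dots,Z_m$ be independent copies of a random vector $Z\in\C^M$ whose entries have modulus at most $B$. Let $V\subseteq\{x:\|x\|_1\leq\sqrt s\}$ and $0<\delta<\delta_0$. If
\[
m\geq C_1B^2\delta^{-2}s\log(eM)\log^2(sB^2/\delta),
\]
then, with probability at least $1-2\exp(-\delta^2m/(sB^2))$,
\[
\sup_{x\in V}\Bigl|\frac1m\sum_{l=1}^m|\ip x{Z_l}|^2-\mathbb E|\ip xZ|^2\Bigr|\leq C_2\delta\Bigl(1+\sup_{x\in V}\mathbb E|\ip xZ|^2\Bigr).
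\]
\end{theorem}

\begin{theorem}\label{thm:rip}
For a compactly supported system as above, there is a constant $C$ with the following property. Let $n_1,\dots,n_m\in\Z^2$ be drawn independently with probabilities $\omega_n^2/\|\omega\|_2^2$, where
\[
m\geq C\,s\,2^{j_0/2}j_0^3.
\]
Then, with probability at least $1-2\exp(-m/(Cs2^{j_0/2}))$, every $g\in\Sigma_{s,j_0}$ satisfies
\begin{equation}\label{eq:rip}
\frac12\|g\|_2^2\leq\frac1m\sum_{l=1}^m\frac{\|\omega\|_2^2}{\omega_{n_l}^2}|\hat g(n_l)|^2\leq\frac32\|g\|_2^2.
\end{equation}
\end{theorem}

\begin{proof}
Only $O(4^{j_0})$ shearlets enter the definition of $\Sigma_{s,j_0}$, so we may assume $s\lesssim4^{j_0}$. For $g=\sum\alpha_\lambda\psi_\lambda\in\Sigma_{s,j_0}$, write
\begin{equation}\label{eq:lowhigh}
g=\sum_{j_\mu\leq j_0}\ip g{\phi_\mu}\phi_\mu+\sum_\lambda\alpha_\lambda R_\lambda,\qquad R_\lambda=\sum_{j_\mu>j_0}\ip{\psi_\lambda}{\phi_\mu}\phi_\mu.
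\end{equation}
The coefficients are summable, so the Fourier transforms of these series converge uniformly. By \eqref{eq:dec} and \eqref{eq:mol}, for $J>j_0$,
\[
\sum_{j_\mu=J}|\ip{\psi_\lambda}{\phi_\mu}|\lesssim\sum_t2^{-2\kappa t}\,2^{-2|J-j_\lambda-2t|/p}\lesssim2^{-\kappa(J-j_\lambda)}.
\]
Since $\kappa\geq1$, \eqref{eq:ref} gives
\[
|\hat R_\lambda(n)|\lesssim2^{-\kappa(j_0-j_\lambda)}\omega_n,\qquad\text{and}\qquad|\hat\phi_\mu(n)|\lesssim\omega_n\quad\text{for }j_\mu\leq j_0.
\]

The $\phi_\mu$ of a given type, scale and slope are translates of each other, and for $j_\mu\leq j_0$ their centers lie in $\frac1{100}2^{-j_0}\Z^2$. Hence these $\hat\phi_\mu$ have only $O(8^{j_0})$ distinct restrictions to $\Z^2$. Grouping equal restrictions in \eqref{eq:lowhigh}, we obtain functions $F_1,\dots,F_M$ on $\Z^2$, independent of $g$, with $M\lesssim8^{j_0}$ and $|F_k|\leq1$, such that
\[
\hat g(n)=\omega_n\sum_{k=1}^Mx_kF_k(n),\qquad\|x\|_1\lesssim\|g\|_X+\sum_\lambda2^{-\kappa(j_0-j_\lambda)}|\alpha_\lambda|\lesssim\sqrt s\,\|g\|_2.
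\]
The last step uses \eqref{eq:other} and Lemma~\ref{lem:weighted}.

Let $V$ be the set of vectors $x$ obtained in this way from the $g$ of norm one. Let $Z=\|\omega\|_2(\overline{F_k(n)})_k$, with $n$ random. As $g$ is supported in the unit square, $\mathbb E|\ip xZ|^2=\sum_n|\hat g(n)|^2=1$. The result follows from Theorem~\ref{thm:BDJR}, with $B=\|\omega\|_2$, a small fixed $\delta$, and a constant multiple of $s$.
\end{proof}

Applied with $2s$, the theorem shows that the samples determine every $g\in\Sigma_{s,j_0}$, stably in the weighted noise model of \cite{KNW}. We make no claim about an efficient reconstruction algorithm.

\begin{remark}
For this sampling law, the number of samples is optimal up to the factor $j_0^3$ when $j_0$ is large and $s\leq2^{3j_0/2}/C$. Indeed, $|\hat\psi|$ is bounded below on a small square away from $\{\xi_1=0\}$. So each sample has probability $\gtrsim1$ of being a point $n$ with $\jb n\asymp2^{j_0}$ at which some shearlet of scale $j_0$ has Fourier transform $\gtrsim2^{-3j_0/4}$ in modulus. Add $s$ disjointly supported translates of this shearlet, with phases aligned at $n$. The upper bound in \eqref{eq:rip} then forces $m\gtrsim s2^{j_0/2}$.
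\end{remark}

\section{Shearlet frames with exponential localization factor}\label{sec:exp}

Theorem~\ref{thm:main} applies to the bandlimited frame $\SH(c^0;\Phi^{\rm bl},\psi^{\rm bl})$. We now perturb the same frame in a different way. The result is a quantitative counterpart, within shearlet systems, of the fragility observed in \cite{GNloc,GNrip}.

\begin{theorem}\label{thm:exp}
For every integer $K\geq N$ there is a function $\chi$ with $\hat\chi\in C_c^K(\R^2)$ such that the following holds for every $\varepsilon\neq0$. The system $\SH(c^0;\Phi^{\rm bl},\psi^{\rm bl}+\varepsilon\chi)$ and its canonical Parseval frame are frames of bandlimited molecules, and both satisfy
\[
\eta_{s,D}\geq e^{s/C}
\]
for some constant $C$ and all sufficiently large $s$.
\end{theorem}

\begin{proof}
Let $L=2K+2$, and choose $l_0\geq2$ with $L\sum_{l\geq l_0}(l+1)2^{-l}\leq1/2$. Put
\[
\delta_l=2^{-2^l},\qquad\tau_l=100\Bigl(\frac12+2^{-l}\Bigr),\qquad
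\hat\chi(\xi)=\sum_{l\geq l_0}\delta_l^{K+1}\,b\Bigl(\frac{\xi_1-\tau_l}{\delta_l}\Bigr)b(\xi_2).
\]
The series converges in $C^K$. Its terms are supported in the disjoint rectangles
\[
E_l=\{|\xi_1-\tau_l|\leq\beta\delta_l,\ |\xi_2|\leq\beta\}.
\]
Lemma~\ref{lem:bl} applies to $\psi=\psi^{\rm bl}+\varepsilon\chi$ and gives the assertions on frames and molecules.

Given a large $s$, let $k$ be the largest integer with $2L2^k+1\leq s$, so that $2^k\asymp s$. Define
\[
Q(x)=\sin^{L2^k}\Bigl(\frac{\pi x}{100}\Bigr)\prod_{l=l_0}^{k-1}\sin^{L2^{k-l}}\Bigl(\frac{\pi(x-\tau_l)}{100}\Bigr),\qquad\hat g(\xi)=Q(\xi_1)\hat\psi(\xi).
\]
The exponents are even and their sum is at most $2L2^k$. Thus $Q$ is a trigonometric polynomial of period $100$ with at most $s$ terms, and $g$ is a combination of at most $s$ shearlets of scale $0$.

All factors of $Q$ have modulus at most one. On $[-4,4]$ the first factor is at most $2^{-L2^k}=\delta_k^L$. On $E_l$ with $l<k$, the factor with index $l$ is at most $\delta_l^{L2^{k-l}}=\delta_k^L$. On $E_l$ with $l>k$, we have $|\hat\chi|\leq\delta_{k+1}^{K+1}=\delta_k^L$. Hence $|\hat g|\lesssim\delta_k^L$ outside $E_k$.

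On $E_k$, the first factor is at least $\cos^{L2^k}(\pi2^{1-k})$, which exceeds $1/2$ for large $k$. For $l<k$ we have $2^{-l-2}\leq|\xi_1-\tau_l|/100\leq1/2$ there, so the corresponding sine has modulus at least $2^{-l-1}$. By the choice of $l_0$, it follows that $Q\geq\delta_k^{1/2}/2$ on $E_k$, and so $\|g\|_2\gtrsim\delta_k^{K+2}$. Since $L\geq K+3$,
\begin{equation}\label{eq:conc}
|\hat g(\xi)|\lesssim\delta_k\|g\|_2,\qquad\xi\notin E_k.
\end{equation}

The rectangle $E_k$ has area at most $\delta_k$, and $\hat g$ is supported in a fixed compact set. Therefore $\|\hat g\|_1\lesssim\delta_k^{1/2}\|g\|_2$. The Fourier transforms of the frame elements are uniformly bounded, so $\|Dg\|_\infty\lesssim\delta_k^{1/2}\|g\|_2$. The lower frame bound now gives
\[
\|Dg\|_1\geq\frac{\|Dg\|_2^2}{\|Dg\|_\infty}\gtrsim2^{2^{k-1}}\|g\|_2,
\]
which proves the estimate for the shearlet frame.

In the canonical Parseval frame, the $s$-term sum $S^{-1/2}g$ has coefficients $DS^{-1}g$. We have $Dg=DD^*(DS^{-1}g)$, and $DD^*$ is bounded on $\ell^1$ by \eqref{eq:mol}. Thus $\|DS^{-1}g\|_1\gtrsim\|Dg\|_1$, and the estimate carries over.
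\end{proof}

\begin{remark}
This growth affects sampling as well. The function $U_{(1,j_0,0,0)}g$ is a sum of at most $s$ shearlets of scale $j_0$, though it is not compactly supported. Draw the samples as in Theorem~\ref{thm:rip}. Each of them lies in the dilate of $E_k$ with probability $O(2^{-j_0/2}(\delta_k+2^{-j_0}))$. By \eqref{eq:conc}, the expected contribution of all other frequencies to the middle term of \eqref{eq:rip} is $O(\delta_k^2\|g\|_2^2)$. So, for large $s$, the lower bound in \eqref{eq:rip} can hold for this function with probability $1/2$ only if
\[
m\gtrsim2^{j_0/2}\min\{e^{s/C},2^{j_0}\}.
\]
\end{remark}

\section{Conclusions}

The index set, the coherence and the approximation rate of a shearlet frame do not determine its localization factor. Arbitrarily small changes of the generators of one bandlimited frame can make it bounded or exponentially large. The optimistic hypothesis of \cite{AFG} holds for suitable compactly supported frames, and for these the restricted isometry property follows from $s2^{j_0/2}$ Fourier samples, up to logarithmic factors. At the sparsity $s\asymp2^{j_0/2}$ of cartoon-like images, this is the quadratic scaling predicted there.

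Several questions remain open. Our argument needs the added singularity, so it does not decide the behavior of the unperturbed generators of \cite{KKL}. We have not estimated the dependence of the constants on $\varepsilon$, which would matter in computations. Finally, the recovery theorem of \cite{AS} involves further quantities, such as the factor $B_{s,N}$ of \cite[Appendix A]{AFG}, which we have not bounded.

\appendix

\section{Estimates for molecules}\label{app}

All directions $e_P$ have length between $1$ and $\sqrt5$. Expanding a vector $y$ along $e_{P'}$ and $e_{P'}^\perp$ gives
\begin{equation}\label{eq:E}
|e_P^\perp\cdot y|\lesssim|e_{P'}^\perp\cdot y|+|e_P^\perp\cdot e_{P'}|\,|y|.
\end{equation}

We also record a count of cells. Fix $P$ and $T\geq1$, and consider the tiles $P'$ with $d(P,P')\leq T$. Their scale takes $O(T)$ values. Given the type and the scale $j'$, the angle between $e_P$ and $e_{P'}$ is $O(T2^{-j'/2})$ modulo $\pi$, so the entry $\ell$ of the cell takes $O(T)$ values. Given also $\ell$, the terms of $d$ involving $z-z'$ leave $O(T)$ values for each of the last two entries. Hence these tiles occupy $O(T^4)$ cells.

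\begin{proof}[Proof of Lemma~\ref{lem:mol}]
(i) For a tile of type 1,
\[
\widehat{U_Pf}(\xi)=2^{-3j/4}e^{-2\pi\mathrm iz\cdot\xi}\hat f(\xi^P),\qquad\xi^P=(2^{-j}\xi_1,\,2^{-j/2}e_P\cdot\xi).
\]
We have $\rho_P(\xi)\lesssim1+|\xi^P|+|\xi_1^P|^{-1}$, and the last term can be dropped if $j=-1$. Moreover $\pi_P(x)\lesssim1+|(u,v)|$, where $(u,v)$ is the argument of $f$ in \eqref{eq:U}. The claims follow by changing variables.

(ii) The first claim follows from the definition of a cell, and the second from \eqref{eq:E} and the triangle inequality.

(iii) Let $P,P'$ be tiles with $j\leq j'=J$, and let $T$ be the larger of $\min_\xi\rho_P\rho_{P'}$ and $\min_x\pi_P\pi_{P'}$. The Cauchy--Schwarz inequality, in frequency or in space, gives
\[
|\ip f{f'}|\leq T^{-N}\|f\|_P\|f'\|_{P'}.
\]
Let $\xi$ and $x$ be points where the two minima are attained. All four weights are at least one, so each is at most $T$ there. First,
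\[
2^{J-j}=(2^{-j}\jb\xi)(2^J\jb\xi^{-1})\leq T.
\]
Next, $|e_P^\perp\cdot e_{P'}|\jb\xi\lesssim1+|e_P\cdot\xi|+|e_{P'}\cdot\xi|\lesssim2^{J/2}T$ and $\jb\xi\geq2^J/T$, so that
\[
2^{J/2}|e_P^\perp\cdot e_{P'}|\lesssim T^2.
\]
Finally, $2^{J/2}|x-z|$ and $2^{J/2}|x-z'|$ are at most $T^{3/2}$, while $2^J|e_P^\perp\cdot(x-z)|$ and $2^J|e_{P'}^\perp\cdot(x-z')|$ are at most $T^2$. Writing $z-z'=(z-x)+(x-z')$ and using \eqref{eq:E}, we obtain $d(P,P')\lesssim T^4$. Thus
\[
|\ip f{f'}|\lesssim d(P,P')^{-12/p}\|f\|_P\|f'\|_{P'}.
\]
The terms in \eqref{eq:mol} are therefore $\lesssim B^q\|f\|_P^q\,d(P,P_\nu)^{-5}$, which is summable by the count of cells. The Bessel bound follows from Schur's test for the Gram matrix.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bl}]
The supports of $\hat\Phi$ and $\hat\psi$ lie in a square of side less than $100$. By Parseval's identity for Fourier series, the frame operator is the multiplier with symbol
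\[
W(\xi)=10^4\Bigl(|\hat\Phi(\xi)|^2+\sum_P|\hat\psi(\xi^P)|^2\Bigr),
\]
where the sum has one term for each triple $(\iota,j,\ell)$ in use with $j\geq0$. If $|\xi_1|\geq\max\{1,|\xi_2|\}$, choose an even $j\geq0$ with $1/4\leq2^{-j}|\xi_1|\leq1$, and an integer $\ell$ nearest to $-2^{j/2}\xi_2/\xi_1$. Then $\hat\psi(\xi^P)=1$. The other cone is symmetric, and $\hat\Phi=1$ on $[-1,1]^2$, so $W\geq10^4$.

If the supports of two terms meet, then $\min\rho_P\rho_{P'}\lesssim1$. As in the previous proof, the scales then differ by $O(1)$ and $|e_P^\perp\cdot e_{P'}|\lesssim2^{-j/2}$. So each support meets $O(1)$ others, and by \eqref{eq:E} the corresponding linear maps $\xi^P\mapsto\xi^{P'}$ are uniformly bounded. Hence $W$ is bounded, and on the support of each term $W^{-1/2}$ has uniformly bounded $C^N$ norm as a function of $\xi^P$. Lemma~\ref{lem:mol}(i) completes the proof.
\end{proof}

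\end{document}
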